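\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Frequency Estimation with Small Noise in Observations:
a Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic signal of unknown frequency is modulated by a hidden
Ornstein--Uhlenbeck process and observed in white Gaussian noise of vanishing
intensity. We give a short proof of the theorem of Chernoyarov and Kutoyants
that the maximum likelihood estimator is consistent and asymptotically normal.
One linear equation, for the difference of two Kalman--Bucy filters, yields an
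expansion of the log-likelihood on the whole parameter interval, and both
assertions follow from it. The filter is never differentiated with respect to
the parameter. The limit variance contains a factor which is missing from the
original statement.
\end{abstract}

\section{Introduction}

In radio physics one often has to recover the frequency of a signal whose
amplitude fluctuates at random. Chernoyarov and Kutoyants \cite{ChK} studied
this problem for the partially observed system
\begin{align}
\label{X}
\dd X_t&=f(\vt t)Y_t\,\dd t+\eps\,\dd W_t,\qquad X_0=0,\quad 0\leq t\leq T,\\
\label{Y}
\dd Y_t&=-aY_t\,\dd t+b\,\dd V_t,\qquad\quad\ \ Y_0=y_0,
\end{align}
driven by independent Wiener processes $W$ and $V$. The constants $a,b>0$,
$y_0\in\mathbb R$ and the function $f$ are known. This function is periodic and
twice continuously differentiable, and $0<\kappa\leq f\leq K$. The frequency
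$\vt$ lies in $\Theta=(\alpha,\beta)$, $0\leq\alpha<\beta<\infty$. Only
$X^T=(X_t,\,0\leq t\leq T)$ is observed, and $\eps\to0$ with $T$ fixed.

Put $m(\vt,t)=\Ex_\vt(Y_t\,|\,X_s,\,s\leq t)$ and $M(\vt,t)=f(\vt t)m(\vt,t)$.
The likelihood is \cite{LS}
\begin{align}
\label{L}
L(\vt,X^T)=\exp\left\{\frac1{\eps^2}\int_0^TM(\vt,t)\,\dd X_t
-\frac1{2\eps^2}\int_0^TM(\vt,t)^2\,\dd t\right\}.
\end{align}
It has a version continuous in $\vt$, as we shall see. The maximum likelihood
estimator (MLE) $\hat\vt_\eps$ is any measurable maximizer of this version on
$[\alpha,\beta]$. We prove that, for the true value $\vt_0$,
\begin{align}
\label{I}
\frac{\hat\vt_\eps-\vt_0}{\sqrt\eps}\Longrightarrow
{\cal N}\left(0,{\rm I}(\vt_0)^{-1}\right),\qquad
{\rm I}(\vt)=\frac b2\int_0^T\frac{t^2f'(\vt t)^2}{f(\vt t)}\,\dd t .
\end{align}

This is Theorem 1 of \cite{ChK} with one necessary correction. The information
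is printed there as ${\rm I}_0(\vt)=\frac b2\int_0^Tt^2f'(\vt t)^2\dd t$, and in
that form the statement is false in general. Indeed, replacing $(f,b,y_0)$ by
$(\lambda f,b/\lambda,y_0/\lambda)$, $\lambda>0$, changes neither the
observations nor the MLE, but it multiplies ${\rm I}_0$ by $\lambda$. The factor
$1/f$ is present in the intermediate formulas of \cite{ChK} and is lost when one
of them is squared. The correct expression is not new: it is a special case of
the one in the later work of Kutoyants \cite{Kut19}, see also
\cite[formula (13)]{Kut20}.

The proof in \cite{ChK} studies the derivative
$\dot M=tf'(\vt t)m+f(\vt t)\dot m$, where the dot stands for
$\partial/\partial\vt$. Its two terms cancel in the limit. Each is therefore
expanded to the next order, by Laplace asymptotics and local rescalings of $W$
and $V$. Local asymptotic normality (LAN) and consistency are then treated
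separately, and finally the likelihood equation is linearized. For more general
coefficients, \cite{Kut19} and \cite{Kut20} (the latter with a small state
noise) also obtain convergence of moments and treat Bayes estimators. They too
rest on the asymptotics of $\dot M$, which in \cite{Kut20} are combined with
the theory of Ibragimov and Khasminskii \cite{IH81}. The derivative of the filter
and this theory are also the tools of the recent work \cite{GG26} on the limit
$T\to\infty$.

Our proof needs none of these steps. We start from the linear equation for
$M(\vt,\cdot)-M(\vt_0,\cdot)$, which appears in the last lemma of \cite{ChK} and
serves there only for consistency. In this equation the cancellation has already
taken place. We divide its solution by $\vt-\vt_0$ and obtain, with
$u=(\vt-\vt_0)/\sqrt\eps$,
\begin{align*}
\ln\frac{L(\vt,X^T)}{L(\vt_0,X^T)}
=u\Delta_\eps-\frac{u^2}{2}J(\vt)+(1+u^2)\,o_P(1)
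\end{align*}
{\it uniformly on the whole interval} $[\alpha,\beta]$. Here $\Delta_\eps$ is
asymptotically normal, $J$ is continuous and positive, and
$J(\vt_0)={\rm I}(\vt_0)$. Consistency, the rate and the limit law are all read
off from this formula. Normalizing a remainder by the distance to the true
value, and locating a maximum by completing the square, are classical devices;
see \cite{Pol85} and the proof of Theorem 5.23 in \cite{vdV}.

Section 2 contains the filtering equations and one deterministic lemma. The
theorem is proved in Section 3.

\section{Auxiliary results}

Throughout, $\eps\in(0,1]$, $\vt\in[\alpha,\beta]$ and $0\leq s\leq t\leq T$.
The positive constants $C,c$ do not depend on these variables and may change
from line to line. Dependence on $\eps$ is usually not displayed. We write
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product
of $L^2[0,T]$.

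Let $\eps p(\vt,t)$ be the mean square error of the filter, and put
\begin{align*}
F=f(\vt t)^2,\qquad g=Fp,\qquad S=bf(\vt t),\qquad
A=\frac{\vt f'(\vt t)}{f(\vt t)}-a .
\end{align*}
These are deterministic functions of $(\vt,t)$. Since $f\in C^2$ and
$f\geq\kappa$, the functions $F,\dot F,\ddot F,A,\dot A$ and $\partial_tS$ are
bounded. The Kalman--Bucy equations \cite[Theorem 10.1]{LS} are
\begin{align}
\nonumber
\dd m&=-am\,\dd t+\eps^{-1}p\,f(\vt t)\,(\dd X_t-M\,\dd t),& m(\vt,0)&=y_0,\\
\label{Ric}
\eps\,\partial_tp&=b^2-2a\eps p-Fp^2,& p(\vt,0)&=0.
\end{align}
By the product rule,
\begin{align}
\label{M}
\dd M=AM\,\dd t+\eps^{-1}g\,(\dd X_t-M\,\dd t),\qquad M(\vt,0)=f(0)y_0 .
\end{align}
The fundamental solution of this linear equation is
\begin{align*}
\Phi(\vt,t,s)=\exp\left\{\int_s^t\left[A(\vt,v)-\eps^{-1}g(\vt,v)\right]\dd v\right\}.
\end{align*}

\begin{lemma}
\label{L1}
The following bounds hold:
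\begin{align}
\label{b1}
|g|+|\dot g|+|\ddot g|&\leq C,\\
\label{b2}
\Phi(\vt,t,s)+|\dot\Phi(\vt,t,s)|&\leq Ce^{-c(t-s)/\eps},\\
\label{b3}
|g(\vt,t)-S(\vt,t)|&\leq C\left(\eps+e^{-ct/\eps}\right).
\end{align}
\end{lemma}
{\bf Proof.} The right side of \eqref{Ric} is positive at $p=0$ and negative at
$p=b/\kappa$, so $0\leq p\leq b/\kappa$. Hence
$\eps\,\partial_tp\geq b^2-(2a\eps+g)\,b/\kappa$, and integration gives
\begin{align}
\label{stab}
\frac1\eps\int_s^tg(\vt,v)\,\dd v\geq\frac{b\kappa\,(t-s)}{\eps}-1-2aT .
\end{align}
The solution of the ordinary differential equation \eqref{Ric} is $C^2$ in
$\vt$, and
\begin{align*}
\eps\,\partial_t\dot p&=-2(a\eps+g)\dot p-\dot Fp^2,\\
\eps\,\partial_t\ddot p&=-2(a\eps+g)\ddot p-\ddot Fp^2-4\dot Fp\dot p-2F\dot p^2,
\end{align*}
with zero initial values. By \eqref{stab}, the solution of
$\eps\,\partial_ty=-2(a\eps+g)y+h$, $y(0)=0$, satisfies
\begin{align*}
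|y(t)|\leq\frac C\eps\int_0^te^{-c(t-s)/\eps}|h(s)|\,\dd s\leq C\sup|h| .
\end{align*}
This bounds first $\dot p$ and then $\ddot p$, which proves \eqref{b1}. The
bound \eqref{b2} follows from \eqref{stab} and from
$|\dot\Phi|\leq C\eps^{-1}(t-s)\,\Phi$.

Finally, \eqref{Ric} gives $\partial_tg=2Ag+\eps^{-1}(S^2-g^2)$. Thus $w=g-S$
solves
\begin{align*}
\partial_tw=-\eps^{-1}(g+S)\,w+(2Ag-\partial_tS),\qquad w(\vt,0)=-bf(0).
\end{align*}
Here $g+S\geq b\kappa$ and the last bracket is bounded, whence \eqref{b3}. \qed

We shall also use two textbook facts.

{\it Kolmogorov's criterion} (\cite{RY}, Theorem I.2.1 and its proof). Let
$\xi(\vt)$, $\vt\in[\alpha,\beta]$, be a process in a separable Hilbert space
with $\Ex|\xi(\vt_1)-\xi(\vt_2)|^2\leq C|\vt_1-\vt_2|^2$. Then it has a version
such that $|\xi(\vt_1)-\xi(\vt_2)|\leq\Lambda|\vt_1-\vt_2|^{1/4}$ for all
$\vt_1,\vt_2$, where $\Ex\Lambda^2$ is bounded in terms of $C$ and
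$\beta-\alpha$ only.

{\it Central limit theorem for It\^o integrals} (\cite{Kut94}, Lemma 1.8). For
each $\eps$, let $h_\eps$ be nonanticipative with respect to a Wiener process
$W^\eps$. If $\|h_\eps\|^2$ tends in probability to a constant $\sigma^2$, then
$\int_0^Th_\eps\,\dd W^\eps\Longrightarrow{\cal N}(0,\sigma^2)$.

\section{Main result}

We keep the assumptions stated after \eqref{X}--\eqref{Y}. For the limit law to
make sense we need ${\rm I}(\vt_0)>0$. This is equivalent to
${\rm I}_0(\vt_0)>0$, and means that $f$ is not constant on $[0,\vt_0T]$.

\begin{theorem}
\label{T1}
Let $\vt_0\in\Theta$ and ${\rm I}(\vt_0)>0$, with ${\rm I}$ given in \eqref{I}.
Then under $\Pb_{\vt_0}$, as $\eps\to0$, we have $\hat\vt_\eps\to\vt_0$ in
probability and
\begin{align*}
\frac{\hat\vt_\eps-\vt_0}{\sqrt\eps}\Longrightarrow
{\cal N}\left(0,{\rm I}(\vt_0)^{-1}\right).
\end{align*}
\end{theorem}
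{\bf Proof.} We work under $\Pb_{\vt_0}$ and write $M_0,A_0,g_0$ for the values
of $M,A,g$ at $\vt_0$. By the innovation theorem \cite[Theorem 7.12]{LS},
\begin{align*}
\dd X_t=M_0(t)\,\dd t+\eps\,\dd\bar W_t,
\end{align*}
where $\bar W$ is a Wiener process in the filtration of $X$. Put $R=M-M_0$.
Substitution in \eqref{L} and \eqref{M} gives
\begin{align}
\label{ell}
\ell(\vt)&:=\ln\frac{L(\vt,X^T)}{L(\vt_0,X^T)}
=\frac1\eps\int_0^TR(\vt,t)\,\dd\bar W_t-\frac1{2\eps^2}\|R(\vt)\|^2,\\
\label{R}
\dd R&=(A-\eps^{-1}g)R\,\dd t+(g-g_0)\,\dd\bar W_t+(A-A_0)M_0\,\dd t,
\end{align}
with $R(\vt,0)=0$. Introduce the divided difference
\begin{align*}
D(\vt,t)=\frac{g(\vt,t)-g_0(t)}{\vt-\vt_0}
=\int_0^1\dot g\big(\vt_0+v(\vt-\vt_0),t\big)\,\dd v,
\end{align*}
which is defined at $\vt=\vt_0$ by the integral. By \eqref{b1},
$|D|+|\dot D|\leq C$. With $u=(\vt-\vt_0)/\sqrt\eps$, the solution of \eqref{R}
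is $R=\eps\,(uN+r)$, where
\begin{align*}
N(\vt,t)&=\frac1{\sqrt\eps}\int_0^t\Phi(\vt,t,s)D(\vt,s)\,\dd\bar W_s,\\
r(\vt,t)&=\frac1\eps\int_0^t\Phi(\vt,t,s)\left[A(\vt,s)-A_0(s)\right]M_0(s)\,\dd s .
\end{align*}
Put $\Delta(\vt)=\int_0^TN(\vt,t)\,\dd\bar W_t$ and
$\rho(\vt)=\int_0^Tr(\vt,t)\,\dd\bar W_t$. Then $r(\vt_0)=0$, $\rho(\vt_0)=0$,
and \eqref{ell} becomes the exact identity
\begin{align}
\label{exact}
\ell(\vt)=u\Delta(\vt)+\rho(\vt)-\tfrac12\|uN(\vt)+r(\vt)\|^2 .
\end{align}
The next two lemmas control its terms.

\begin{lemma}
\label{L2}
There are versions of $N,\Delta,\rho$ and random variables $\Lambda_\eps$ with
$\Ex\Lambda_\eps^2\leq C$ such that, for all $\vt_1,\vt_2\in[\alpha,\beta]$ and
$d=|\vt_1-\vt_2|$,
\begin{gather}
\label{lip}
\|r(\vt_1)-r(\vt_2)\|\leq\Lambda_\eps\,d,\\
\label{hol}
\|N(\vt_1)-N(\vt_2)\|+|\Delta(\vt_1)-\Delta(\vt_2)|+|\rho(\vt_1)-\rho(\vt_2)|
\leq\Lambda_\eps\,d^{1/4}.
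\end{gather}
\end{lemma}
{\bf Proof.} By \eqref{b2}, the deterministic kernels $\Phi D$ and
$\Phi\,(A-A_0)$ are Lipschitz in $\vt$ with constant $Ce^{-c(t-s)/\eps}$. The
It\^o isometry and Young's convolution inequality give, respectively,
\begin{align*}
\Ex\|N(\vt_1)-N(\vt_2)\|^2\leq Cd^2,\qquad
\|r(\vt_1)-r(\vt_2)\|\leq C\|M_0\|\,d .
\end{align*}
By Jensen's inequality $\Ex\|M_0\|^2\leq K^2\,\Ex\|Y\|^2\leq C$, so \eqref{lip}
holds. By the isometry again, the increments of $\Delta$ and $\rho$ have second
moments at most $Cd^2$. Kolmogorov's criterion, applied to $(N,\Delta,\rho)$ in
$L^2[0,T]\times\mathbb R^2$, gives \eqref{hol}. We take the larger of the two
random constants. \qed

We use these versions from now on. In particular, \eqref{exact} provides the
continuous version of the likelihood. Let $H$ be the divided difference of $S$,
and define $J$ by
\begin{align*}
H(\vt,t)=\int_0^1\dot S\big(\vt_0+v(\vt-\vt_0),t\big)\,\dd v,\qquad
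J(\vt)=\int_0^T\frac{H(\vt,t)^2}{2S(\vt,t)}\,\dd t .
\end{align*}
The function $J$ is continuous on $[\alpha,\beta]$, does not depend on $\eps$,
and $J(\vt_0)={\rm I}(\vt_0)$.

\begin{lemma}
\label{L3}
The minimum $J_*$ of $J$ on $[\alpha,\beta]$ is positive, and
\begin{align}
\label{lln}
\sup_{\alpha\leq\vt\leq\beta}\left|\,\|N(\vt)\|^2-J(\vt)\right|\longrightarrow0
\quad\mbox{in probability}.
\end{align}
\end{lemma}
{\bf Proof.} Suppose that $J(\vt)=0$. Then $\vt\neq\vt_0$ and
$f(\vt t)=f(\vt_0t)$ on $[0,T]$. With $q=\min(\vt,\vt_0)/\max(\vt,\vt_0)<1$ we
get $f(x)=f(qx)=\dots=f(q^nx)\to f(0)$ for $x\in[0,\vt_0T]$. This contradicts
${\rm I}(\vt_0)>0$. Hence $J_*>0$.

Now fix $\vt\neq\vt_0$ and omit it from the notation. For fixed $t>0$ and
$v\geq0$, \eqref{b3} implies $\Phi(t,t-\eps v)\to e^{-vS(t)}$ and
$D(t-\eps v)\to H(t)$. By \eqref{b2} and dominated convergence,
\begin{align*}
\Ex N(t)^2=\int_0^{t/\eps}\Phi(t,t-\eps v)^2D(t-\eps v)^2\,\dd v
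\longrightarrow\frac{H(t)^2}{2S(t)},
\end{align*}
and $\Ex N(t)^2\leq C$. Therefore $\Ex\|N\|^2\to J$. The process $N$ is centered
Gaussian, with $\Ex N(t)N(s)=\Phi(t,s)\,\Ex N(s)^2$ for $s\leq t$. So, by
\eqref{b2},
\begin{align*}
{\rm Var}\,\|N\|^2=2\int_0^T\!\!\int_0^T\big(\Ex N(t)N(s)\big)^2\,\dd s\,\dd t
\leq C\eps .
\end{align*}
Thus $\|N(\vt)\|\to\sqrt{J(\vt)}$ in probability for each $\vt\neq\vt_0$.

Take a finite $\eta$-net $\{\vt_j,\ j\geq1\}$ of $[\alpha,\beta]$ which avoids
$\vt_0$, and let $\omega$ be the modulus of continuity of $\sqrt J$. By
\eqref{hol},
\begin{align*}
\sup_\vt\left|\,\|N(\vt)\|-\sqrt{J(\vt)}\right|\leq
\max_{j\geq1}\left|\,\|N(\vt_j)\|-\sqrt{J(\vt_j)}\right|
+\Lambda_\eps\eta^{1/4}+\omega(\eta).
\end{align*}
Letting $\eps\to0$ and then $\eta\to0$ shows that the left side tends to zero in
probability. Since $J$ is bounded, \eqref{lln} follows. \qed

We can now finish the proof of the theorem. Put $\Delta_\eps=\Delta(\vt_0)$ and
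${\rm I}={\rm I}(\vt_0)$. By \eqref{lln} at $\vt=\vt_0$ and the central limit
theorem, $\Delta_\eps\Longrightarrow{\cal N}(0,{\rm I})$. By \eqref{exact},
\begin{align*}
\ell(\vt)-u\Delta_\eps+\frac{u^2}2J(\vt)
&=u\left[\Delta(\vt)-\Delta(\vt_0)\right]+\rho(\vt)\\
&\quad-u\langle N(\vt),r(\vt)\rangle-\frac12\|r(\vt)\|^2
-\frac{u^2}2\left[\|N(\vt)\|^2-J(\vt)\right].
\end{align*}
Apply Lemma \ref{L2} to the pair $\vt,\vt_0$, for which $d=\sqrt\eps\,|u|$. In
absolute value, the first two terms on the right total at most
$\Lambda_\eps\eps^{1/8}(|u|^{5/4}+|u|^{1/4})$, and the next two total at most
$u^2(\sqrt\eps\,\Lambda_\eps\|N(\vt)\|+\eps\Lambda_\eps^2)$. Lemma \ref{L3}
handles the last term and shows that $\sup_\vt\|N(\vt)\|=O_P(1)$. Hence there
are random variables $\delta_\eps\to0$ in probability such that
\begin{align}
\label{key}
\left|\ell(\vt)-u\Delta_\eps+\frac{u^2}2J(\vt)\right|\leq\delta_\eps\,(1+u^2)
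\qquad\mbox{for all }\vt\in[\alpha,\beta].
\end{align}

Let $\hat u=(\hat\vt_\eps-\vt_0)/\sqrt\eps$. On the event
$\{\delta_\eps\leq J_*/4\}$, whose probability tends to one,
\begin{align*}
0=\ell(\vt_0)\leq\ell(\hat\vt_\eps)\leq|\hat u|\,|\Delta_\eps|
-\frac{J_*}4\left(\hat u^2-1\right),
\end{align*}
so that $|\hat u|\leq1+4|\Delta_\eps|/J_*$. Thus $\hat u=O_P(1)$, and in
particular the MLE is consistent.

Let $u^*=\Delta_\eps/{\rm I}$. The point $\vt^*=\vt_0+\sqrt\eps\,u^*$ lies in
$\Theta$ with probability tending to one. On this event use \eqref{key} at
$\hat\vt_\eps$ and at $\vt^*$. Both $\hat u$ and $u^*$ are $O_P(1)$, and
$J={\rm I}+o_P(1)$ at both points. Therefore
\begin{align*}
0\leq\ell(\hat\vt_\eps)-\ell(\vt^*)=-\frac{{\rm I}}2\,(\hat u-u^*)^2+o_P(1).
\end{align*}
It follows that
$\hat u=\Delta_\eps/{\rm I}+o_P(1)\Longrightarrow{\cal N}(0,{\rm I}^{-1})$.
\qed

\section{Discussions}

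For fixed $u$, inequality \eqref{key} is the LAN property with information
${\rm I}(\vt_0)$, so this result of \cite{ChK} needs no separate proof. We have
not treated convergence of moments, which is not part of the theorem of
\cite{ChK}; for this see \cite{Kut19}.

The term $r$ is kept apart from $N$ so that no extra smoothness is required. The
coefficient $A$ already contains $f'$, and differentiating its divided
difference would call for a third derivative of $f$. Since $r$ is smaller than
$uN$ by a factor of order $\sqrt\eps$, a bound on $\dot A$ is enough.

The special form $f(\vt t)$ of the signal was used only to get $R(\vt,0)=0$ and
$J_*>0$. The proof therefore applies without change to any positive function
$f(\vt,t)$ of class $C^2$ on $[\alpha,\beta]\times[0,T]$, with $S=bf$ and
$A=\partial_t\ln f-a$, provided that $J_*>0$ and that $f(\vt,0)y_0$ does not
depend on $\vt$. It is pointed out in \cite{Kut20} that the result of
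\cite{Kut19} for general coefficients needs the condition $y_0=0$. In the
frequency problem the initial signal $f(0)y_0$ is the same for all $\vt$, which
is why Theorem \ref{T1} holds for every $y_0$.

\end{document}
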